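\documentclass[a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newcommand{\OPT}{{\sf OPT}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\mainmatter

\title{Approximating Minimax $k$-Sink Location with Sink Capacities in Undirected Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the minimax $k$-sink location problem when every sink holds a limited number of evacuees.
The input is an undirected dynamic network with $n$ vertices and $W$ evacuees, with integer transit times, edge capacities and sink capacities, and an integer $k$.
Sinks are placed at vertices, and evacuees of the same vertex may go to different sinks.
For arbitrary networks, we approximate the optimal evacuation time within a factor of $O(\log^4 (nW) \log^4 n \log\log n)$, in time polynomial in the input size and $W$.
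For networks with uniform edge capacity and maximum degree $\Delta$, we obtain a factor of $O(\Delta)$ in polynomial time.
Both algorithms are deterministic, open at most $k$ sinks, and exceed no sink capacity.
\end{abstract}

\section{Introduction}
A coastal city preparing for a tsunami can afford only a few evacuation buildings.
Three things decide whether its choice of buildings is good: how far people have to walk, how congested the roads become, and how many people each building holds.
This paper gives approximation algorithms that take all three into account in road networks of any shape.

Distance and congestion are modeled by the {\it dynamic networks} of Ford and Fulkerson~\cite{ff58}, whose edges have transit times and capacities.
The {\it minimax $k$-sink location problem} asks for $k$ sinks that minimize the time at which the last evacuee is safe.
We give each vertex $v$ a {\it sink capacity} $u_v$, the number of evacuees that a sink at $v$ can accommodate.
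If all evacuees of a vertex had to use the same sink, even feasibility would then contain bin packing.
We therefore allow them to split, which is known as the {\it non-confluent} model.

Most previous work concerns sinks of unlimited capacity in special networks.
Higashikawa, Golin and Katoh~\cite{hgk14} solved the problem on paths with uniform edge capacity in $O(kn)$ time, with one interval of vertices assigned to each sink, and asked about general edge capacities and more general networks.
Bhattacharya et al.~\cite{bghkk17} treated paths with general edge capacities, and Chen and Golin~\cite{cg18} treated trees.
Higashikawa et al.~\cite{hktw20} studied the total evacuation time on paths, also in the non-confluent model.
For general networks, Belmonte et al.~\cite{bhko15} gave an approximation scheme for fixed $k$.

Two limiting cases of our problem are well studied.
Without congestion it is the capacitated $k$-center (or $k$-supplier) problem.
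Cygan et al.~\cite{chk12} found the first constant factor for non-uniform capacities, and An et al.~\cite{abcgms15} improved it.
A factor below $3$ is NP-hard already for uncapacitated $k$-supplier~\cite{hs86}, and hence for our problem.
Without transit times it is a static location problem.
Andreev et al.~\cite{aggmm09} approximated the congestion of simultaneous source location within a polylogarithmic factor, by dynamic programming on a decomposition tree of R\"acke~\cite{r02}.
He{\ss}ler and Hamacher~\cite{hh16} classified static variants with capacitated shelters.
When both congestion and transit times are present, the greedy algorithm for submodular cover~\cite{w82} meets the optimal time, but with $O(k \log W)$ sinks.
We know of no earlier approximation guarantee in dynamic networks that respects both the sink capacities and a bound $k$ given in the input.

In this paper, we give two such guarantees.
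For arbitrary undirected networks the factor is $O(\log^4 (nW) \log^4 n \log\log n)$, and the running time is polynomial in the input size and the number $W$ of evacuees (Theorem~\ref{thm:general}).
For uniform edge capacity and maximum degree $\Delta$ the factor is $O(\Delta)$, in polynomial time (Theorem~\ref{thm:uniform}).
The latter is a constant for street grids.

The first result rests on the following observation.
The overflow of a building can be carried over a long distance in a short time, if each group of evacuees on the way takes the place of the next group.
We show that all such relays are captured by one static graph, and hence by one tree.
The last trip, into the sink itself, is not described by this tree.
To handle it we preselect candidates that can all be supplied simultaneously, and prove that the preselection does not cost a single additional sink.

\section{Networks with arbitrary edge capacities}
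\label{sec:general}

\subsection{Preliminaries}

\subsubsection{Model definition:}
Let $G=(V,E)$ be a connected simple undirected graph with $n \ge 4$ vertices.
Each edge $e$ has a transit time $\tau_e$ and a capacity $c_e$, both positive integers.
Each vertex $v$ has a supply $w_v$ and a sink capacity $u_v$, both non-negative integers.
For a vector $a$ and a set $A$ we write $a(A)=\sum_{i \in A} a_i$.
Let
\[
W=w(V) \ge 1, \quad V_+=\{v \mid w_v>0\}, \quad L=\lceil \log_2 (nW) \rceil, \quad D=\lceil \log_2 n \rceil .
\]

Time is discrete.
The {\it time-expanded network} $N_T$ has a node $(v,\theta)$ for every $v \in V$ and $\theta=0,\ldots,T$.
For each direction $vv'$ of an edge $e$ it has the arcs from $(v,\theta)$ to $(v',\theta+\tau_e)$, of capacity $c_e$.
It also has waiting arcs of infinite capacity from $(v,\theta)$ to $(v,\theta+1)$, and a super source with an arc of capacity $w_v$ to each $(v,0)$.
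A flow {\it delivers} to $x$ the amount that ends at $(x,T)$.
By $2N_T$ we denote $N_T$ with all capacities doubled, including those of the source arcs.

\subsubsection{Problem definition:}
For $X \subseteq V$, let $\Theta(X)$ be the least $T$ for which $N_T$ has a flow of value $W$ that delivers at most $u_x$ to each $x \in X$ and nothing elsewhere.
Such a flow can be taken integral.
Note that evacuees may pass through a sink without entering it.
The problem is to approximate
\[
\OPT=\min\{\Theta(X) \mid X \subseteq V,\ |X| \le k\}.
\]
We assume that the $k$ largest sink capacities sum to at least $W$, so that $\OPT \le \tau(E)+W$.
We also assume $\OPT \ge 1$, as $\OPT=0$ is trivial to detect.
Once $X$ is chosen, a quickest evacuation to $X$ can be computed in polynomial time~\cite{ht00}.

\subsubsection{Routings:}
A {\it routing} is a finite family of directed walks in $G$, each carrying a non-negative amount.
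Its {\it length} is the largest transit time of a walk.
It has {\it load} $\lambda$ if the total amount traversing each edge $e$, in both directions, is at most $\lambda c_e$.
For a routing $f$, let $f^-(v)$ and $f^+(v)$ be the amounts that start and end at $v$.
Let $f_x$ be the part of $f$ that ends at $x$.

A flow in $N_T$ gives a routing of length at most $T$ and load $2T$.
Conversely, given a routing of load $\lambda$, we can dispatch a $1/\lceil \lambda \rceil$ fraction of every walk in each of the first $\lceil \lambda \rceil$ time steps.
This gives the following standard fact.

\begin{clm}
A routing of length $\Lambda$ and load $\lambda$ can be carried out in time $\Lambda+\lceil \lambda \rceil$, provided that the amounts to be sent are present at their starting vertices.
\label{clm:route}
\end{clm}

\subsubsection{Reduction to a short deadline:}
A {\it $\gamma$-test} receives an integer $T \ge 1$.
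It either reports correctly that $\OPT>T$, or returns $X$ with $|X| \le k$ and $\Theta(X) \le \gamma T$.
We coarsen time as in~\cite{fs07}.

\begin{clm}
A $\gamma$-test for deadlines $T \le 4n$ yields an $O(\gamma)$-approximation.
The test is called polynomially often, on instances in which only the transit times are changed and all edge capacities are multiplied by a common factor.
\label{clm:test}
\end{clm}
\begin{proof}
For $T>4n$, put $\delta=\lceil T/n \rceil$, replace $\tau_e$ by $\lceil \tau_e/\delta \rceil$ and $c_e$ by $\delta c_e$, and run the test with deadline $4n$.
If $\OPT \le T$, an optimal routing, shortcut to simple paths, has length at most $2n$ and load $2n$ in the new network.
By Claim~\ref{clm:route}, the test then returns a set.
Any returned set has a routing of length at most $4n\gamma\delta$ and load $8n\gamma\delta$ in the original network, so $\Theta(X)=O(\gamma T)$.
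Now try $T=1,2,4,\ldots$ until a set is returned.
\qed
\end{proof}
From now on, $T \le 4n$ is fixed.
In this section, ``polynomial'' means polynomial in the input size and $W$.

\subsection{Known properties of static networks}
We use four published tools.

\begin{clm}[Region growing \cite{lr99,gvy96}]
Given non-negative edge weights $d_e$ and edge costs $y_e$, one can find in polynomial time a partition of $V$ such that any two vertices of a part are at $d$-distance $O(D)$, and the edges between different parts cost at most $\sum_e y_e d_e$ in total.
\label{clm:ldd}
\end{clm}

\begin{clm}[Multiplicative weights \cite{ahk12}]
Suppose that each object of some family has $m$ non-negative costs, each at most $M$.
Suppose that for every probability vector on the $m$ costs, an oracle finds an object of weighted cost at most $1/8$.
Then a number of oracle calls polynomial in $m$ and $M$ produces a list of objects on which each of the $m$ costs has average at most $1/4$.
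\label{clm:mwu}
\end{clm}

\begin{clm}[Decomposition tree \cite{r02,hhr03}]
Let $H$ be an edge-weighted undirected graph with at most $n$ vertices and cut function $\kappa$.
One can compute in polynomial time a rooted tree of height $O(D)$, whose leaves are the vertices of $H$, with the following property.
If a vector $\nu$ satisfies $|\nu(S)| \le \kappa(S)$ for the leaf set $S$ of every node, then $\nu$ is the net outflow of a flow in $H$ that puts at most $\rho=O(D^2 \log D)$ times its weight on each edge.
\label{clm:tree}
\end{clm}
If $H$ is disconnected, the trees of its components are joined under a new root.

\begin{clm}[Base polytopes \cite{m74,f05}]
Consider the flows in a network that send a prescribed amount from each source to a set of terminals without outgoing arcs, subject to lower and upper bounds on what each terminal receives.
If such flows exist, the vectors of received amounts form a base polytope.
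In particular, for any nested family of sets of terminals, a single flow maximizes the amount received by every set of the family.
\label{clm:base}
\end{clm}

\subsection{Key properties of relays}
The first lemma says that we need not assign evacuees to sinks.
It is enough to find short trips whose net effect is an evacuation, even if they take more people from a vertex than live there.

\begin{lem}
Let $r$ be a vector supported on $X$ with $0 \le r \le u$.
Let $f$ be a routing of length at most $\Lambda$ and load $\lambda$ such that $f^+-f^-=r-w$ and $f^- \le \sigma w$, where $\Lambda,\sigma \ge 1$.
Then $\Theta(X)=O((\sigma\Lambda+\lambda)L)$.
\label{lem:relay}
\end{lem}

An {\it $\alpha$-exchange} is a routing $f$ of length at most $2T$ and load $2\alpha T$ with $f^-+f^+ \le \alpha w$.
A walk {\it crosses} a set $S$ if exactly one of its two ends is in $S$.
The second lemma provides one static graph that dominates all exchanges and can itself be routed cheaply.

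\begin{lem}
One can compute in polynomial time a weighted graph $H$ on $V_+$, with cut function $\kappa$, such that\\
{\rm (i)} in every $\alpha$-exchange, the amount crossing any $S \subseteq V_+$ is at most $\alpha\kappa(S)$,\\
{\rm (ii)} the weighted degree of each vertex $v$ is $O(L)\,w_v$, and\\
{\rm (iii)} some routing in $G$ of length $O(LDT)$ and load $O(LDT)$ sends the weight of every edge of $H$ between its endpoints.
\label{lem:graph}
\end{lem}

\subsubsection{Proof of Lemma \ref{lem:relay}:}
Put $\xi=1-1/\sigma$.
In round $j=0,1,\ldots$, carry out $f$ with all amounts multiplied by $\xi^j/\sigma$.
By induction, the evacuees are distributed as $\xi^j w+(1-\xi^j)r$ before round $j$.
The round takes at most $\xi^j w_v$ from $v$, and this amount is present.
By Claim~\ref{clm:route}, a round lasts at most $\Lambda+\lceil \lambda/\sigma \rceil$ steps.
After $J=\lceil \sigma \ln (2W) \rceil$ rounds we have $\xi^J W \le 1/2$.
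So the corresponding time-expanded network has a flow of value at least $W-1/2$ into $X$ that respects $u$.
All capacities are integers, so the maximum value of such a flow is an integer, and therefore equals $W$.
\qed

\subsubsection{Proof of Lemma \ref{lem:graph}:}
We average hierarchical partitions as in~\cite{r08}.
The idea of mixing length with price, and of giving up a small part of the network in each hierarchy, comes from hop-constrained oblivious routing~\cite{ghz21}.

Put $C_e=\min\{2Tc_e,W\}$.
In proving (i) we may assume that $\alpha=1$ and that all walks are simple paths.
Then at most $C_e$ traverses $e$.
Fix an integer $h=O(L)$ with $2^h>64hTn^2W$.

\medskip\noindent
{\it The graph of a hierarchy.}
A {\it hierarchy} consists of partitions $P_0,\ldots,P_h$ of $V$, where $P_0$ consists of singletons, and a set $Z \subseteq E$ containing all edges cut by $P_h$.
Let $\Pi_i$ be the common refinement of $P_i,\ldots,P_h$.
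For a set $A$ with $w(A)>0$, let $\mu_A$ be the probability distribution on $A$ proportional to $w$.
For each $i<h$ and $A \in \Pi_i$ with $w(A)>0$, let $A'$ be the part of $\Pi_{i+1}$ containing $A$, and put
\[
m_A=\min\{w(A),\ C(\partial A \setminus Z)\},
\]
where $\partial A$ is the set of edges leaving $A$.
For all $v \in A$ and $v' \in A'$ with $v \ne v'$, add weight $m_A\mu_A(v)\mu_{A'}(v')$ to the edge $vv'$.
This defines the graph of the hierarchy.
Since $m_A \le w(A)$, each level adds at most $2w_v$ to the degree of $v$.

Fix a $1$-exchange and a set $S$, and consider only the paths that avoid $Z$.
The amount of these paths crossing a part $A$ is at most $m_A$.
Both ends of such a path lie in one part of $\Pi_h$.
If the path crosses $S$, then telescoping from its two ends up to their first common part gives
\[
1 \le \sum_{A \text{ crossed by the path}} |\mu_A(S)-\mu_{A'}(S)|,
\]
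where parts are counted once for each level.
So the amount that avoids $Z$ and crosses $S$ is at most $\sum_A m_A|\mu_A(S)-\mu_{A'}(S)|$.
This is at most the weight of the cut $S$ in the graph of the hierarchy, because $|a-a'| \le a(1-a')+a'(1-a)$ for $a,a' \in [0,1]$.

\medskip\noindent
{\it Averaging.}
Each hierarchy below comes with a routing of its graph along simple paths of length $O(hDT)$.
Let $\omega_e \le hW$ be the amount that this routing puts on $e$.
For a suitable $B=O(hD)$, we give the hierarchy two costs for every edge $e$.
The first is $\omega_e/(BC_e)$.
The second is $T/\tau_e$ if $e \in Z$, and $0$ otherwise.

Suppose that we have a list of hierarchies on which every cost has average at most $1/4$.
Let $H$ be twice the average of their graphs.
Then (ii) and (iii) hold.
An edge $e$ is in $Z$ in at most a $\tau_e/(4T)$ fraction of the list.
So a path of length at most $2T$ avoids $Z$ in at least half of the list, and (i) follows.

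By Claim~\ref{clm:mwu}, it remains to solve the following problem.
Given $p,q \ge 0$ with $\sum_e (p_eC_e+q_e\tau_e/T)=1$, find a hierarchy with
\begin{equation}
\frac{1}{B}\sum_e p_e\omega_e+q(Z) \le \frac18 .
\label{eq:oracle}
\end{equation}

\medskip\noindent
{\it The oracle.}
Increase each $p_e$ by $1/(|E|C_e)$, which only makes (\ref{eq:oracle}) harder.
Now $\sum_e p_eC_e \le 2$ and $1/(n^2W) \le p_e \le 2$.
Put
\[
s_i=\frac{2^i}{n^2W}, \qquad \eta_e=\frac{\tau_e}{32hT}.
\]
For $1 \le i \le h$, call $e$ {\it long at level $i$} if $p_e/s_i<\eta_e$.
By the choice of $h$, all edges are long at level $h$.
Obtain $P_i$ from Claim~\ref{clm:ldd} with weights $d^i_e=\eta_e+p_e/s_i$, where an edge costs $q_e$ if it is long at level $i$, and $C_es_i/(96h)$ otherwise.
We have $d^i_e \le 2\eta_e$ for long edges and $d^i_e \le 2p_e/s_i$ for the others.
So the edges cut by $P_i$ cost at most $1/(16h)+4/(96h)$.

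Let $Z$ consist of the edges that are cut at some level at which they are long.
Let $Y=\sum_{i=0}^h s_i\,C(E_i \setminus Z)$, where $E_i$ is the set of edges cut by $P_i$.
Level $0$ contributes at most $2$ to $Y$, since $s_0 \le p_e$.
Summing over the levels gives
\begin{equation}
q(Z)+\frac{Y}{96h} \le \frac1{16}+\frac{4h+2}{96h} \le \frac18 .
\label{eq:levels}
\end{equation}

Route the edges created for $A \in \Pi_i$ along $d^{i+1}$-shortest paths.
Since $A'$ lies in one part of $P_{i+1}$, these paths have transit time $O(hDT)$ and $p$-weight $O(Ds_i)$.
Their total amount is at most $C(\partial A \setminus Z)$.
An edge leaves at most two parts of $\Pi_i$, and only if it belongs to $E_j$ for some $j \ge i$.
As $\sum_{i \le j}s_i \le 2s_j$, we obtain $\sum_e p_e\omega_e=O(DY)$.
So (\ref{eq:levels}) implies (\ref{eq:oracle}) for some $B=O(hD)$.
\qed

\subsection{How to represent sinks on a tree}
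Let $\mathcal{T}$ be the tree of Claim~\ref{clm:tree} for the graph $H$.
We identify each node with its leaf set $S \subseteq V_+$.
For a vector $\nu$ on the nodes of $\mathcal{T}$, let $\nu(S)$ be its sum over the subtree rooted at $S$.
Vectors on $V_+$ are regarded as vectors on the leaves.
Let $\|\nu\|$ be the least $\beta \in [0,\infty]$ with $|\nu(S)| \le \beta\kappa(S)$ for all nodes $S$, where $\|\nu\|=\infty$ if no finite $\beta$ works.
This quantity satisfies the triangle inequality.
Since $\kappa(V_+)=0$, a vector with $\|\nu\|<\infty$ has sum zero.

An {\it $\alpha$-draw} is a routing $f$ of length at most $T$ and load $2\alpha T$ with $f^- \le \alpha w$.
Flows in $N_T$ are $1$-draws, and flows in $2N_T$ are $2$-draws.
The {\it median} $\med(f_x)$ of a nonzero $f_x$ is the deepest node $S$ with $f_x^-(S)>f^+(x)/2$.
For every edge of $\mathcal{T}$, at least half of $f_x$ starts on the side that contains the median.
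With $\one_z$ denoting the unit vector at node $z$, put
\[
\hat f=\sum_{x:\,f^+(x)>0} f^+(x)\,\one_{\med(f_x)} .
\]

\begin{clm}
Let $f$ be an $\alpha$-draw and $g$ an $\alpha'$-draw. Then\\
{\rm (i)} $\|f^--\hat f\| \le \alpha$,\\
{\rm (ii)} if $f^+=g^+$, then $\|f^--g^-\| \le \alpha+\alpha'$, and\\
{\rm (iii)} $\min\{f_x^-(S),\,g_x^-(V_+ \setminus S)\} \le (\alpha+\alpha')\kappa(S)$ for all $x \in V$ and $S \subseteq V_+$.
\label{clm:draw}
\end{clm}
\begin{proof}
Two walks that end at the same vertex can be joined by reversing one of them.
For (i), fix $S$.
At each $x$, join as much as possible of the part of $f_x$ that starts in $S$ to the part that starts outside $S$.
The joined amount is the smaller of the two parts, which is the absolute value of the contribution of $x$ to $(f^--\hat f)(S)$.
The joined walks form an $\alpha$-exchange and cross $S$, so Lemma~\ref{lem:graph}(i) applies.
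For (ii), join all of $f$ to $g$.
For (iii), join the indicated parts of $f_x$ and $g_x$.
Both give $(\alpha+\alpha')$-exchanges, and Lemma~\ref{lem:graph}(i) applies again.
\qed
\end{proof}

\subsubsection{Scales, regions and classes:}
A {\it scale} is a power of two $b$ with $1 \le b \le W$.
A node $S$ is {\it $b$-thin} if $\kappa(S)<b/16$; in particular the root is $b$-thin.
Deleting the edge above each $b$-thin node splits $\mathcal{T}$ into {\it $b$-regions}.
The top node $S_R$ of a $b$-region $R$ is its only $b$-thin node.

For each vertex $x$ and scale $b$ such that $N_T$ can deliver $b$ units to $x$, fix one flow that does so.
We put $x$ into the {\it class} $(b,R)$, where $R$ is the $b$-region containing the median of that flow.

\begin{clm}
Let $x$ be in class $(b,R)$, and let $f$ be an $\alpha$-draw with $\alpha \le 4$ and $f^+(x) \ge b$.
Then $\med(f_x) \in R$, and at most $(\alpha+1)\kappa(S_R)$ of $f_x$ starts outside $S_R$.
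\label{clm:region}
\end{clm}
\begin{proof}
Let $S$ be $b$-thin, and consider the edge above it.
At least $b/2$ of the fixed flow starts on the side containing $R$, and $(\alpha+1)\kappa(S)<b/2$.
By Claim~\ref{clm:draw}(iii), at most $(\alpha+1)\kappa(S)$ of $f_x$ starts on the other side.
This is less than half of $f_x$, so $\med(f_x)$ is on the side containing $R$.
As this holds for every deleted edge, the claim follows.
\qed
\end{proof}

\subsection{How to select candidates}
\label{sec:select}
We select a set $F$ of {\it candidates}, and give each $x \in F$ a {\it size} $t_x \le u_x$.
The classes are processed in non-increasing order of scale.
For a class $(b,R)$, start with $F_{b,R}=\emptyset$ and do the following for $t=2b-1,2b-2,\ldots,b$.
\begin{quote}
Examine in turn each vertex $x$ of the class that has $u_x \ge t$ and is not yet a candidate of any class.
If a flow in $2N_T$ can deliver $t$ to $x$ and, simultaneously, $t_y$ to every $y \in F_{b,R}$, then add $x$ to $F_{b,R}$ and set $t_x=t$.
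\end{quote}
The set $F$ is the disjoint union of the sets $F_{b,R}$.

Each class was tested as if it had the whole network to itself.
Nevertheless, the classes interfere very little.

\begin{lem}
One can compute in polynomial time an $\alpha_0$-draw $\phi$ with $\alpha_0=O(LD)$ such that $\phi^+(x)=t_x$ for all $x \in F$.
The part of $\phi$ that ends in any one set $F_{b,R}$ is a $4$-draw.
\label{lem:joint}
\end{lem}

We place each candidate $x$ at the node $z_x=\med(\phi_x)$.
By Claim~\ref{clm:region}, $z_x \in R$ for $x \in F_{b,R}$.
Put
\[
\beta=2\alpha_0+2+141(\lfloor \log_2 W \rfloor+1)=O(LD).
\]
A set $X \subseteq F$ is {\it balanced} if there are amounts $0 \le r_x \le t_x$ such that
\begin{equation}
\Big\| w-\sum_{x \in X} r_x\one_{z_x} \Big\| \le \beta .
\label{eq:balanced}
\end{equation}

\begin{lem}
If $\OPT \le T$, there is a balanced set of at most $k$ candidates.
\label{lem:subst}
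\end{lem}

\subsubsection{Proof of Lemma \ref{lem:joint}:}
Fix a scale $b$ and a depth in $\mathcal{T}$, and consider the $b$-regions $R$ whose top nodes have that depth.
The sets $S_R$ are pairwise disjoint.
For each such $R$, take an integral flow in $2N_T$ that delivers $t_x$ to every $x \in F_{b,R}$, and decompose it into paths of unit amount.
Discard the paths whose evacuee starts outside $S_R$.
By Claim~\ref{clm:region}, each candidate loses less than $3b/16$.
The remaining paths of all these regions together take at most $2w_v$ from each vertex $v$.

Scan the nodes $(v,\theta)$ in order of time.
While paths of two different regions still reach the current node, stop one path of each at this node and pair the two.
After a node has been scanned, paths of at most one region continue from it.
Hence the surviving paths and the initial segments of the stopped paths together respect the capacities of $2N_T$.

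Joining the paired segments gives a $2$-exchange.
Every pair that involves a path of $R$ crosses $S_R$.
By Lemma~\ref{lem:graph}(i), at most $2\kappa(S_R)<2b/16$ paths of $R$ are stopped.
So each $x \in F_{b,R}$ still receives more than $t_x-5b/16 \ge t_x/2$.
Scale up the surviving paths of each $x$ so that it receives exactly $t_x$.
This gives one $4$-draw for all the regions considered.
Let $\phi$ be the sum of these draws over the $O(L)$ scales and $O(D)$ depths.
\qed

\subsubsection{Proof of Lemma \ref{lem:subst}:}
Take an integral flow $g$ in $N_T$ that evacuates everyone to a set $O$ of at most $k$ sinks.
Put $a_o=g^+(o)$, and assume $a_o \ge 1$ for all $o \in O$.
Call $o$ {\it kept} if $o \in F$ and $t_o \ge a_o$, and {\it blocked} otherwise.
A blocked sink $o$ is assigned to its class at the scale $b$ with $b \le a_o<2b$.
We replace the blocked sinks class by class.

Fix a class $(b,R)$.
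Let $O'$ be the set of blocked sinks assigned to it, and let $F'=F_{b,R}$.
Give each member of $O'$ and each member of $F'$ a terminal of its own, joined by an arc of infinite capacity from its node at time $T$.
A vertex in both sets gets two terminals.
A sink $o \in O'$ was examined and rejected at $t=a_o$.
Therefore:
\begin{quote}
$(*)$ A flow in $2N_T$ that delivers $t_y$ to every $y \in F'$ with $t_y \ge a_o$ delivers less than $a_o$ to $o$.
\end{quote}

\medskip\noindent
{\it Step 1: fractional replacement.}
For $y \in F'$, put $\bar a_y=a_y$ if $y$ is a kept sink, and $\bar a_y=0$ otherwise.
Let $g_1$ be the part of $g$ that ends in $O'$, and $g_2$ the part that ends at kept sinks in $F'$.
Put $\bar g=2(g_1+g_2)$.
Call a flow in $2N_T$ {\it admissible} if
\begin{itemize}
\item it agrees with $\bar g$ on the source arcs,
\item it delivers between $a_o$ and $2a_o$ to each $o \in O'$, and
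\item it delivers $2\bar a_y+r_y$ to each $y \in F'$, for some $0 \le r_y \le t_y-\bar a_y$.
\end{itemize}
The flow $\bar g$ is admissible.
For $b \le t<2b$, let $F^t=\{y \in F' \mid t_y \ge t\}$ and $O^t=\{o \in O' \mid a_o \ge t\}$.
We show that some admissible flow satisfies
\begin{equation}
r(F^t) \ge a(O^t).
\label{eq:dominate}
\end{equation}

Among the flows in $2N_T$ that end in $F^t \cup O^t$ and deliver exactly $t_y$ to each $y \in F^t$, let $f$ have maximum value.
By $(*)$, $f$ delivers less than $a_o$ to each $o \in O^t$.
Decompose $\bar g-f$ into paths and cycles of the residual network of $f$, each of which agrees in sign with $\bar g-f$ on every arc.
An amount larger than $a_o$ ends at each $o \in O^t$.
No path ending in $O^t$ contains the super source, since its final portion would augment $f$.
So these paths start at terminals $y \in F^t$ with $t_y>2\bar a_y$, and at most $t_y-2\bar a_y$ starts at $y$.
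For each $o \in O^t$, subtract from $\bar g$ exactly $a_o$ units of the paths ending at $o$.
The result lies between $f$ and $\bar g$ on every arc, is admissible, and satisfies (\ref{eq:dominate}).

By Claim~\ref{clm:base}, one admissible flow satisfies (\ref{eq:dominate}) for all $t$ at once.
Fix this flow and its vector $r$.
Admissibility gives $r(F') \le a(O')$, and (\ref{eq:dominate}) with $t=b$ gives equality.
Summation by parts now yields
\begin{equation}
\sum_{y \in F'}\frac{r_y}{t_y}
=\frac{r(F')}{b}-\sum_{t=b+1}^{2b-1}\frac{r(F^t)}{t(t-1)}
\le \frac{a(O')}{b}-\sum_{t=b+1}^{2b-1}\frac{a(O^t)}{t(t-1)}
=|O'| .
\label{eq:count}
\end{equation}

Let $\psi=\sum_{y \in F'}(r_y/t_y)\phi_y$, which is a $4$-draw.
The fixed admissible flow is a $2$-draw, and it delivers the same amounts as the $6$-draw $g_1+2g_2+\psi$.
By Claim~\ref{clm:draw}(ii), $\|g_1^--\psi^-\| \le 8$.
Applying Claim~\ref{clm:draw}(i) to $g_1$ and to $\psi$, we get
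\begin{equation}
\Big\| \hat g_1-\sum_{y \in F'}r_y\one_{z_y} \Big\| \le 13 .
\label{eq:fractional}
\end{equation}

\medskip\noindent
{\it Step 2: rounding.}
We use the linear dependence argument of B\'ar\'any and Grinberg~\cite{bg81}.
List the members $y$ of $F'$ that are not kept sinks according to a preorder of their nodes $z_y$.
Call $y$ {\it partial} if $0<r_y<t_y$.
Scan the list.
Whenever three scanned members are partial, change their amounts while preserving both $\sum r_y$ and $\sum r_y/t_y$, until one of them is no longer partial.
This is possible because there are three variables and two equations.
If two partial members remain at the end, shift amount to one of larger or equal size, until one of them is no longer partial.
This does not increase $\sum r_y/t_y$.

At most one listed member is now partial, and $|O'|$ is an integer.
By (\ref{eq:count}), at most $|O'|$ listed members have $r_y>0$.

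When a prefix of the list has just been scanned, its total is unchanged, and at most two of its members change afterwards.
So the total of a prefix changes by at most $4b$.
The members located in a subtree form an interval of the list, whose total changes by at most $8b$.

Let $\nu_{b,R}=\hat g_1-\sum_{y \in F'}r_y\one_{z_y}$, with the rounded amounts.
This vector has sum zero and, by Claim~\ref{clm:region}, is supported on $R$.
Hence $\nu_{b,R}(S)=0$ unless $S$ is a node of $R$ other than $S_R$.
Such a node has $b \le 16\kappa(S)$, so (\ref{eq:fractional}) gives
\[
|\nu_{b,R}(S)| \le 13\kappa(S)+8b \le 141\kappa(S).
\]
Each node lies in one region per scale.
Thus
\begin{equation}
\Big\| \sum_{(b,R)}\nu_{b,R} \Big\| \le 141(\lfloor \log_2 W \rfloor+1).
\label{eq:classes}
\end{equation}

\medskip\noindent
{\it Step 3: combining the classes.}
Give each candidate $y$ the amount $\bar a_y+r_y \le t_y$, and let $X$ be the set of candidates with a positive amount.
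In each class, the number of members of $X$ that are not kept sinks is at most the number of blocked sinks.
So $|X| \le |O| \le k$.

Write $g=g_{\rm kp}+g_{\rm bl}$ according to whether the sink is kept or blocked.
Claim~\ref{clm:draw}(i) gives $\|g_{\rm bl}^--\hat g_{\rm bl}\| \le 1$.
The $\alpha_0$-draw $\sum_y(\bar a_y/t_y)\phi_y$ delivers the same amounts as $g_{\rm kp}$.
So parts (ii) and (i) of Claim~\ref{clm:draw} give $\|g_{\rm kp}^--\sum_y \bar a_y\one_{z_y}\| \le 2\alpha_0+1$.
Since $g^-=w$, adding these two bounds to (\ref{eq:classes}) proves (\ref{eq:balanced}).
\qed

\subsection{Algorithm based on dynamic programming}
The test constructs $H$, $\mathcal{T}$, $F$ and the nodes $z_x$, and then searches for a balanced set of at most $k$ candidates.
The search is a dynamic program on $\mathcal{T}$, similar to the one in~\cite{aggmm09}.

Fix a choice of candidates in the subtree of a node $S$.
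Consider the amounts $0 \le r_x \le t_x$ on them that satisfy the inequalities of (\ref{eq:balanced}) at all nodes of this subtree.
The {\it surplus} of $S$ is the sum of these amounts minus $w(S)$.
We claim that the attainable surpluses form either the empty set or a closed interval whose left end is at most $0$.
Indeed, this set is obtained by adding the sets of the children (or $\{-w(S)\}$ if $S$ is a leaf) and the intervals $[0,t_x]$ of the chosen candidates at $S$, and intersecting the sum with $[-\beta\kappa(S),\beta\kappa(S)]$.
So the claim follows by induction.
If the sum has right end $s$, the intersection is nonempty exactly when $s \ge -\beta\kappa(S)$, and its right end is then $\min\{s,\beta\kappa(S)\}$.

Therefore only the right ends matter.
Let $A(S,j)$ be the largest surplus of $S$ attainable with at most $j$ candidates, or $-\infty$ if there is none.
Let $t(S,j)$ be the largest total size of at most $j$ candidates placed at $S$, reduced by $w(S)$ if $S$ is a leaf.
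If the children of $S$ are $S_1,\ldots,S_d$, put
\[
s=\max_{j_0+\cdots+j_d=j}\Big\{ t(S,j_0)+\sum_{i=1}^d A(S_i,j_i) \Big\}.
\]
Then $A(S,j)=\min\{s,\beta\kappa(S)\}$ if $s \ge -\beta\kappa(S)$, and $A(S,j)=-\infty$ otherwise.
The maximum is computed by adding one child at a time.

If $A(V_+,k)=-\infty$, the test reports $\OPT>T$, which is correct by Lemma~\ref{lem:subst}.
Otherwise it returns a balanced set $X$ with $|X| \le k$, found by backtracking.

\subsection{Approximation ratio and time complexity}
Let $X$ be balanced with amounts $r$, and let $\psi=\sum_{x \in X}(r_x/t_x)\phi_x$.
This is an $\alpha_0$-draw with $\psi^+=r \le u$.
By (\ref{eq:balanced}) and Claim~\ref{clm:draw}(i),
\[
\|w-\psi^-\| \le \beta+\alpha_0=O(LD).
\]
By Claim~\ref{clm:tree}, $w-\psi^-$ is the net outflow of a flow in $H$ that puts $O(LD\rho)$ times its weight on each edge.
Replace the flow on each edge of $H$ by the corresponding walks of Lemma~\ref{lem:graph}(iii), suitably scaled and directed, and add $\psi$.
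The resulting routing $f$ satisfies $f^+-f^-=r-w$.
By Lemma~\ref{lem:graph}(ii) and (iii), it meets the hypotheses of Lemma~\ref{lem:relay} with
\[
\Lambda=O(LDT), \qquad \lambda=O(L^2D^2\rho T), \qquad \sigma=O(L^2D\rho).
\]
Hence $\Theta(X)=O(L^4D^2\rho T)$.

The network $N_T$ has $O(n^2)$ nodes, and Section~\ref{sec:select} needs $O(nW)$ maximum flow computations in it.
All other steps are polynomial as well.
With Claim~\ref{clm:test} we obtain the main theorem.

\begin{thm}
For the minimax $k$-sink location problem with sink capacities in an undirected dynamic network with integer data and non-confluent flows, a set $X$ of at most $k$ vertices with
\[
\Theta(X)=O(\log^4 (nW) \log^4 n \log\log n) \cdot \OPT
\]
can be found deterministically in time polynomial in the input size and $W$.
\label{thm:general}
\end{thm}

\section{Networks with uniform edge capacity}
\label{sec:uniform}
We prove a slightly more general statement.
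Let $c_{\min}$ be the least edge capacity, and let $\hat c$ be the largest total capacity of the edges at a vertex.
Put $\Delta=\hat c/c_{\min}$.
This ratio is preserved by the reduction of Claim~\ref{clm:test}, and for uniform edge capacity it is the maximum degree.

We construct an $O(\Delta)$-test.
As in~\cite{chk12,abcgms15}, we solve a linear program in each connected piece and move fractional sinks to nearby sites of larger capacity.
The additional requirement here is that these moves must not accumulate on any edge.

\subsection{Linear programming formulation}
Delete the edges with $\tau_e>2T$.
By time $T$, at most $T\hat c$ evacuees can enter a vertex, and at most $T\hat c$ can leave it.
So we may replace $u_v$ by $\min\{u_v,w_v+T\hat c\}$.
Moreover, a vertex with $w_v>T\hat c$ must be a sink; we call it {\it forced}.
Put $U=2T\hat c$.
Every vertex with $u_v>U$ is now forced.

Group the vertices of $V_+$ by the transitive closure of the relation ``at distance at most $2T$''.
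Let $V_i$ be the set of vertices within distance $T$ of the $i$-th group.
The sets $V_i$ are disjoint and induce connected subgraphs, and no evacuee can leave its set by time $T$.
We treat each induced subgraph separately.

Let $k_i$ be the least integer for which there are $y \in [0,1]^{V_i}$ and a flow $g$ in the time-expanded network of the subgraph such that
\begin{itemize}
\item $y(V_i)=k_i$, and $y_x=1$ for each forced vertex $x$,
\item for each $v \in V_+ \cap V_i$, the vertices within distance $T$ of $v$ have $y$-mass at least $1$, and
\item $g$ has value $w(V_i)$ and delivers at most $u_xy_x$ to each $x$ by time $T$.
\end{itemize}
For each value of $k_i$ this is a linear program of polynomial size.
If some $k_i$ does not exist, or if $\sum_i k_i>k$, we report $\OPT>T$.
Otherwise we round each $y$ to at most $k_i$ sinks.

\subsection{How to divide the fractional solution into slots}
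\begin{lem}
One can find $k_i$ {\rm slots} $j$ and shares $y_{xj} \ge 0$, with $\sum_j y_{xj}=y_x$ and $\sum_x y_{xj}=1$, having the following property.
For each slot $j$, the vertices with $y_{xj}>0$ are connected by a tree of diameter at most $22T$, and each edge belongs to at most four of these trees.
\label{lem:slots}
\end{lem}
\begin{proof}
Choose a maximal set of centers in $V_+ \cap V_i$ with pairwise distances greater than $2T$.
A shortest path forest grown from the centers divides $V_i$ into {\it cells}, each spanned by a tree of radius at most $3T$.
A cell contains all vertices within distance $T$ of its center, so its mass is at least $1$.
Add edges between cells so that the cells form a rooted tree.
For a cell $Q$, let $\Gamma_Q$ be the union of its tree, the trees of its children, and the edges that join them to $Q$.
This is a tree of radius at most $3T+2T+6T=11T$, and each edge lies in at most two trees $\Gamma_Q$.

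Process the cells from the leaves up.
A cell $Q$ holds its own mass and the mass passed to it by its children.
It passes the fractional part of this total to its parent, taking it from its own mass, which is at least $1$.
Passed mass stays at its vertex and only changes its holder.
The root has nothing to pass, since $k_i$ is an integer.

The mass left with $Q$ has an integer total and lies in $\Gamma_Q$.
List it in a preorder of $\Gamma_Q$ and cut the list into consecutive slots of mass $1$.
Connect the vertices of each slot by the smallest subtree of $\Gamma_Q$ that contains them.
The vertices below an edge of $\Gamma_Q$ form an interval of the list, so at most two slots of $Q$ use that edge.
\qed
\end{proof}

\subsection{Algorithm and approximation ratio}
Call $x$ {\it adjacent} to slot $j$ if $y_{xj}>0$.
Scan the vertices in non-increasing order of $u_x$, and add a vertex to $X$ whenever the enlarged set can be matched into adjacent slots.
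Clearly $|X| \le k_i$.

\begin{lem}
All evacuees of $V_i$ can be sent to $X$, within the sink capacities, in time $O(\Delta T)$.
\label{lem:uniform}
\end{lem}
\begin{proof}
For an integer $s \ge 1$, let $V^s=\{x \in V_i \mid u_x \ge s\}$, and match $X \cap V^s$ into the slots.
By the greedy rule, this matching has no augmenting path starting in $V^s \setminus X$.
Let $A^s$ be the set of vertices reachable from $V^s \setminus X$ by alternating paths, including $V^s \setminus X$ itself.
Every slot adjacent to $A^s$ is matched to a member of $A^s \cap X$.

At level $s$, each $x \in V^s$ holds the amount $y_x$.
If $x \in A^s$, it sends $y_{xj}$ along the tree of each adjacent slot $j$ to the vertex matched with $j$.
Otherwise $x \in X$, and $x$ retains its amount and receives nothing.
Afterwards only members of $X \cap V^s$ hold anything, and each holds at most $1$.
At most $1$ has been sent within each slot.

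If $s>U$, all members of $V^s$ have $y_x=1$.
The shares are then a fractional matching that saturates $V^s$, so $V^s$ can be matched and $V^s \subseteq X$.
Nothing is sent at such a level.

Now sum over all levels.
We obtain a routing that starts from $u_xy_x$ units at each $x$, and leaves at most $u_x$ at each $x \in X$ and nothing elsewhere.
By Lemma~\ref{lem:slots}, it has length at most $22T$ and load $4U/c_{\min}=8\Delta T$.
Carry out $g$, and then this routing, scaled down at each $x$ to the amount that $g$ delivers there.
By Claim~\ref{clm:route}, the total time is at most $23T+\lceil 8\Delta T \rceil$.
\qed
\end{proof}

The subgraphs are disjoint, so they can be evacuated simultaneously.
Every step of this test is polynomial in the input size alone.
Claim~\ref{clm:test} gives the second theorem.

\begin{thm}
The problem of Theorem~\ref{thm:general} can be approximated within a factor of $O(\hat c/c_{\min})$ in deterministic polynomial time.
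For uniform edge capacity and maximum degree $\Delta$, the factor is $O(\Delta)$.
\label{thm:uniform}
\end{thm}

\section{Conclusion}
We have shown that distance, congestion and sink capacities can be handled together in undirected dynamic networks with non-confluent flows, without opening an extra sink or overfilling one.
The minimax evacuation time is approximated within a factor polylogarithmic in $nW$ in general, in time polynomial in the input size and $W$.
For uniform edge capacity and bounded degree, the factor is constant.

We have not tried to minimize the exponents in Theorem~\ref{thm:general}, and we do not know whether a constant factor is possible for arbitrary edge capacities.
The minisum criterion of~\cite{hgk14} with sink capacities also remains open.
It involves many deadlines at once, whereas our tree is built for a single one.

\end{document}
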